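# Nonparametric estimation in nonlinear AR(1) models observed at every $k$-th step

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $d$-dimensional autoregression with Gaussian innovations is recorded only at every $k$-th step. Its mean function, its volatility function and $k$ are unknown. The mean is asymptotically linear with an invertible stable slope, and the volatility equals its maximal value outside a compact set. We prove that both functions and $k$ are identified unless the higher cumulants of the stationary law have a linear symmetry. In dimension one we determine all the exceptions.

We then prove that the inverse problem is well posed. For this we assume that $k$ is bounded, that the volatility and the nonlinear part of the mean lie in Hölder balls, and that either the outer volatility level is known or the mean is affine outside a compact set. On compact sets of models without symmetry, the rate $n^{-s/(2s+d)}$ is attained without knowledge of $k$ or of the smoothness $s$. This rate cannot be improved even if every step is observed.

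*Keywords:* Aliasing; Low-frequency data; Identification; Minimax estimation; Adaptive estimation; Nonlinear inverse problem

## 1. Introduction

### 1.1. Motivation

Nonparametric inference for autoregressions usually treats each pair $(X_t,X_{t+1})$ as an observation in a regression model. In this way Hoffmann (1999) obtained the usual regression rates, adaptively up to logarithmic factors, for the mean and the volatility of a nonlinear AR(1) process. His procedure subsamples the trajectory, but it keeps the successor of each retained point.

Many series are recorded more slowly than they evolve, and then no pair $(X_t,X_{t+1})$ is available. The recorded series is still Markov, but its transition density is an iterated integral of the unknown functions. One must ask whether this density determines them, and how accurately they can be recovered.

For linear models the first question is the classical *aliasing* problem (Telser, 1967; Phillips, 1973; Palm and Nijman, 1984). A linear Gaussian AR(1) model cannot be identified when $k$ is unknown. Positive results for linear models use non-Gaussian innovations (Gong et al., 2015; Tank et al., 2019); see also Mlikota (2026) on the latent frequency of linear AR($p$) processes. Liu et al. (2023) treat nonlinear systems, but their target is the dependence graph.

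The second question has been studied for diffusions observed at low frequency, where the problem is ill posed. The minimax rate for a scalar diffusion coefficient falls to $n^{-s/(2s+3)}$ (Gobet et al., 2004; see Nickl, 2024, for higher dimensions). One might expect worse in discrete time, since each hidden step involves a Gaussian convolution.

We show, under the assumptions of Section 2, that aliasing can only come from an exact symmetry and that, away from such symmetries, the hidden steps do not change the minimax rate. We know of no earlier identification theorem or minimax rate for nonparametric mean and volatility functions under this sampling scheme.

### 1.2. Outline

Consider the stationary process in $\mathbb R^d$

$$X_{t+1}=m(X_t)+\Sigma(X_t)^{1/2}\varepsilon_{t+1},\tag{1.1}$$

where the $\varepsilon_t$ are i.i.d. standard Gaussian. The parameter is $\theta=(m,\Sigma)$, and the data are

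$$Z_t=X_{kt},\qquad t=0,\dots,n.\tag{1.2}$$

If $P$ is the transition kernel of (1.1), we have to recover $P$ and $k$ from $Q=P^k$. The argument has three parts.

First, the tails of $Q(x,\cdot)$ determine $\theta$ up to a finite-dimensional family of affine transformations. The stationary law, which is common to $P$ and $Q$, then leaves only symmetries.

Identification through tails often leads to slow rates (Khan and Tamer, 2010). Here, however, the first hidden step contributes a multiplication operator to the derivative of $\theta\mapsto P^k$, and the other steps contribute compact operators. Injectivity of the derivative therefore yields Lipschitz stability. This principle is familiar in inverse problems (see Stefanov and Uhlmann, 2009).

The main difficulty is to prove this injectivity for all square integrable directions, whose behaviour at infinity is arbitrary. We show that a null direction generates a flow which preserves large likelihood ratios. Such a flow must be a Euclidean motion.

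### 1.3. Contents

Section 2 gives the assumptions and Section 3 the estimator. Section 4 states the identification theorem and the risk bounds, which are proved in Section 5.

## 2. Assumptions

Symmetric matrices are ordered in the positive semidefinite sense. The first two assumptions hold throughout.

**A1.** *The mean.* The function $m$ is continuous and $m(x)=Ax+o(|x|)$ as $|x|\to\infty$. The matrix $A$ is invertible and has spectral radius less than one.

**A2.** *The volatility.* The function $\Sigma$ is continuous and positive definite. There is a matrix $\Sigma_\infty$ such that $\Sigma(x)\le\Sigma_\infty$ for all $x$, with equality outside a compact set.

By Brouwer's theorem, $m$ is onto. Take a norm for which $A$ is a contraction. Then $1+\|x\|^4$ and $e^{c\|x\|}$, $c>0$, satisfy the geometric drift condition, and the chain is geometrically ergodic in the corresponding weighted norms (Meyn and Tweedie, 1993, Ch. 16). Its stationary law has a positive density $\mu$ and a finite cumulant generating function

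$$\kappa(\tau)=\log\int e^{\tau\cdot x}\mu(x)\,dx .$$

Let $\mathcal G(\theta)$ be the group of invertible matrices $B$ such that $BX_0$ and $X_0$ have the same cumulants of every order at least three.

For estimation we need smoothness. Let $\|f\|_s=\sup_{j\ge0}2^{js}\|\Delta_jf\|_\infty$ be the Hölder–Zygmund norm, where the $\Delta_j$ are Littlewood–Paley blocks. Fix $M>0$, $0<s_0<s_1$, an integer $\bar k$, a closed cube $D$, and a compact set $\mathcal A$ of matrices as in A1.

**A3.** *Smoothness.* We have $m(x)=Ax+b(x)$ with $A\in\mathcal A$ and $\|b\|_s\le M$. Moreover $\|\Sigma\|_s\le M$, $\Sigma\ge M^{-1}I$, and $\Sigma=\Sigma_\infty$ outside $D$.

**A4.** One of the following two conditions is chosen and imposed on the whole class.

(i) $\Sigma_\infty$ is a given matrix.

(ii) $b$ is constant outside $D$.

Write $\Theta(s)$ for the class defined by A1–A4, and put $\Theta=\Theta(s_0)$. These classes decrease with $s$ and are compact for locally uniform convergence.

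**Remarks.**

1. A2 covers constant volatility and ARCH-type volatilities that saturate at large states.
2. Under A4(i), the mean is nonparametric on all of $\mathbb R^d$ and the volatility is nonparametric on $D$. Under A4(ii), both are nonparametric on $D$, and all coefficients of the outer linear model are unknown.
3. The group $\mathcal G(\theta)$ depends only on the marginal law of the data. For $d=1$ it is trivial exactly when $\mu$ is not symmetric about its mean. Nonzero skewness is therefore sufficient.

The group is typically trivial in every dimension. In the next lemma one may take for $O$ a large annulus.

**Lemma 1.** *Assume A1 and A2. Let $O$ be a bounded open set on which $\Sigma=\Sigma_\infty$, and such that $m(O)$ has an interior point. There are $e_1,\dots,e_N\in C_c^\infty(O,\mathbb R^d)$ such that, for almost every small $t\in\mathbb R^N$,*

$$\mathcal G\Big(m+\sum_it_ie_i,\Sigma\Big)=\{I\}.$$

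*For almost every such $t$, the group is also trivial for all models whose third and fourth cumulants are close enough to those of this model.*

**Proof of Lemma 1.** Almost every quartic form is nonsingular, and a nonsingular form of degree at least three has finitely many linear symmetries (Jordan's theorem; see Orlik and Solomon, 1978). A real matrix $B\ne I$ fixes only a proper subspace of the cubic forms. By Fubini's theorem, almost every pair of a cubic and a quartic form has no common symmetry other than $I$. This set of pairs is semialgebraic, so its interior also has full measure.

It is thus enough to choose the $e_i$ so that the map from $t$ to the moments of orders one to four is a submersion at $0$. The perturbed kernel is $C^1$ in $t$ as an operator on functions of growth $1+|x|^4$. By geometric ergodicity, so are these moments.

Let $f$ be a polynomial of degree at most four, put $\hat f=\sum_{j\ge0}(P^jf-\mu f)$, and let $G$ denote convolution with $N(0,\Sigma_\infty)$. The derivative of $\mu f$ in the direction $e$ is

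$$\int e(x)\cdot(\nabla G\hat f)(m(x))\,\mu(x)\,dx .$$

If this vanishes for all $e\in C_c^\infty(O,\mathbb R^d)$, the analytic function $G\hat f$ is constant. Then $\hat f$ is constant, and so is $f=\mu f+\hat f-P\hat f$. Hence the derivative of the moment map is onto. □

## 3. The estimating procedure

### 3.1. General setting

Let $q_{\theta,k}(x,y)$ be the density of $P^k(x,\cdot)$. A tilde marks the objects attached to a second parameter $\tilde\theta$.

**Definition 1.** An *alias* of $(\theta,k)$ is a pair $(\tilde\theta,l)\ne(\theta,k)$, with $l\ge1$ and $\tilde\theta$ satisfying A1 and A2, such that $\tilde P^l=P^k$. The pair $(\theta,k)$ is *regular* if it has no alias and $\mathcal G(\theta)$ is finite.

Write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. When $(\theta,k)$ is the true pair, we use the loss

$$\mathcal L(\tilde\theta,l)=\big\|\,|\tilde\theta-\theta|\wedge1\big\|_\mu^2+1_{l\ne k}.\tag{3.3}$$

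On $\Theta$, it dominates a constant multiple of the squared $L_2$ distance on any fixed compact set. The discrepancy between the observed chains is measured by

$$\mathcal H(\tilde\theta,l)=\|\rho\|_\mu^2,\qquad \rho(x)^2=1-\int\big\{q_{\theta,k}(x,y)\,q_{\tilde\theta,l}(x,y)\big\}^{1/2}dy .\tag{3.4}$$

A likelihood method controls $\mathcal H$. The task is to bound $\mathcal L$ by a multiple of $\mathcal H$.

### 3.2. Algorithm

Let $n\ge3$, and let $\mathcal S_n$ consist of the points $s_0+i/\log n$, $i=0,1,\dots$, that lie in $[s_0,s_1]$. For $s\in\mathcal S_n$, let $\mathcal N_s\subset\Theta(s)$ be a smallest net of $\Theta(s)$ of radius $n^{-s/(2s+d)}$ in $L_2(e^{-|x|}dx)$. Put

$$\ell_n(\tilde\theta,l)=\sum_{t=1}^n\log q_{\tilde\theta,l}(Z_{t-1},Z_t).$$

**Definition 2.** The estimator $(\hat\theta_n,\hat k_n)$ is obtained by maximizing

$$\ell_n(\tilde\theta,l)-4\log\#\mathcal N_s$$

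over $s\in\mathcal S_n$, $\tilde\theta\in\mathcal N_s$ and $1\le l\le\bar k$.

**Remark.** This is a minimum complexity estimator in the sense of Barron and Cover (1991). It serves to determine the optimal rate. We make no claim about its computational cost.

## 4. Results

### 4.1. Identification

Call $\theta$ *linear* if $m$ is affine and $\Sigma$ is constant.

**Theorem 1.** *Assume A1 and A2, and let $k\ge1$.*

(a) *Every alias $(\tilde\theta,l)$ of $(\theta,k)$ has the form*

$$\tilde m=Bm+\beta,\qquad\tilde\Sigma=B\Sigma B^\top+\Gamma,\tag{4.5}$$

*where $B\in\mathcal G(\theta)\setminus\{I\}$. The constants $\beta$ and $\Gamma$ and the integer $l$ are determined by $B$.*

(b) *If $\mathcal G(\theta)=\{I\}$, then $(\theta,k)$ is regular. In particular, the law of $(Z_0,Z_1)$ determines $m$, $\Sigma$ and $k$.*

(c) *Let $d=1$, and suppose that $\theta$ is not linear. An alias exists if and only if $k$ is even and, for some $c$ and all $x$,*

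$$m(2c-x)=2c-m(x),\qquad\Sigma(2c-x)=\Sigma(x).$$

*The alias is then unique: $\tilde\theta=(2c-m,\Sigma)$ and $l=k$.*

**Remarks.**

1. Only continuity is required, and $A$, $\Sigma_\infty$ and $k$ are all unknown.
2. Under (b) one identifies, in particular, which coordinates of $X_t$ act directly on each coordinate of $X_{t+1}$.
3. Every linear model has aliases when $k\ge2$, since $P^k$ is again linear. Part (c) says that every nonlinear scalar model satisfying A1 and A2 reveals its own time step.
4. For $d=1$, every pair with non-Gaussian $\mu$ is regular, apart from the exception in (c).

### 4.2. Lower bounds

**Theorem 2.** *Let $s\in[s_0,s_1]$, and let $\theta_0\in\Theta(s)$ satisfy $\|b_0\|_s<M$, $\|\Sigma_0\|_s<M$ and $\Sigma_0>M^{-1}I$. Let $U$ be a neighbourhood of $\theta_0$ in $\Theta(s)$, and let $k$ be known. There is $c>0$ such that, for large $n$,*

$$\inf_{\hat m}\sup_{\theta\in U}E\big\|\,|\hat m-m|\wedge1\big\|_\mu^2\ge c\,n^{-2s/(2s+d)}.$$

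*The same holds for $\Sigma$. Both bounds remain true if all of $X_0,\dots,X_{kn}$ are observed.*

This is the classical bound, included as a benchmark.

### 4.3. Upper bounds

Let $\mathcal K$ be a closed subset of $\Theta\times\{1,\dots,\bar k\}$ all of whose elements are regular.

**Theorem 3.** *There is a constant $C$ such that, for every true pair $(\theta,k)\in\mathcal K$, every $\tilde\theta\in\Theta$ and every $l\le\bar k$,*

$$\mathcal L(\tilde\theta,l)\le C\,\mathcal H(\tilde\theta,l).\tag{4.6}$$

**Theorem 4.** *There is a constant $C$ such that, for all $s\in[s_0,s_1]$ and $n\ge3$,*

$$\sup_{(\theta,k)\in\mathcal K,\ \theta\in\Theta(s)}E\,\mathcal L(\hat\theta_n,\hat k_n)\le C\,n^{-2s/(2s+d)}.\tag{4.7}$$

**Remarks.**

1. The estimator does not depend on $s$, $k$ or $\mathcal K$. The cumulants are continuous on $\Theta$, so around the models of Lemma 1 one may take for $\mathcal K$ a closed neighbourhood. Theorems 2 and 4 then match, with no logarithmic factor.

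2. Some nondegeneracy is needed for a uniform polynomial rate. Take $d=1$, $\Sigma=1$, $k\ge2$, and the two means $cN^{-s}\sin Nx$ and $cN^{-s}\cos Nx$, for which $A=0$. Given $X_0$, the law of $NX_{k-1}$ modulo $2\pi$ is within $O(e^{-N^2/2})$ of the uniform law. The two $k$-step kernels are therefore that close. With $N=2\sqrt{\log n}$, an error of order $(\log n)^{-s/2}$ is unavoidable.

3. The constants come from a compactness argument and are not explicit. Unlike Hoffmann (1999), we treat only Gaussian innovations, a common smoothness index and quadratic loss. Without A4, Theorem 1 still applies but we do not prove a rate.

## 5. Proofs

### 5.1. Preliminary lemmas

The constants $c,C$ may change from line to line. Let $g$ be the $N(0,\Sigma_\infty)$ density and $G\varphi=g*\varphi$. We often use the following fact.

**(F)** Let $\varphi$ be the sum of a tempered distribution and a function $\varphi_1$ such that $g|\varphi_1|$ has all exponential moments. Then $G\varphi$ is analytic, and it vanishes on a nonempty open set only if $\varphi=0$.

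Indeed, $G\varphi(u)/g(u)$ is a multiple of the Laplace transform of $g\varphi$ at $\Sigma_\infty^{-1}u$.

For $w=(u,S)$ with $S>0$, let $h_j(w,\cdot)$ be the density of $X_j$ when $X_1\sim N(u,S)$ and the later steps follow $P$. Thus $q_{\theta,k}(x,y)=h_k(\theta(x),y)$. Define

$$V_1=S,\qquad V_{i+1}=AV_iA^\top+\Sigma_\infty,\qquad W=(A^{j-1})^\top V_j^{-1}.$$

**Lemma 2.** *Assume A1 and A2, and fix $j\ge1$.*

(a) *As $|y|\to\infty$, $\log h_j(w,y)=-\frac12y^\top V_j^{-1}y+o(|y|^2)$. This is uniform for $w$ in compact sets, and also over $\theta\in\Theta$.*

(b) *As $|y|\to\infty$, $\log h_j(u,S,y)-\log h_j(u',S,y)=(u-u')\cdot Wy+o(|y|)$.*

(c) *The map $w\mapsto h_j(w,\cdot)$ is injective, and its differential is injective at every point.*

**Proof.** For $z=(z_1,\dots,z_j)$ with $z_j=y$, put

$$J(z)=z_1^\top S^{-1}z_1+\sum_{i<j}(z_{i+1}-Az_i)^\top\Sigma_\infty^{-1}(z_{i+1}-Az_i).$$

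By A1 and A2, for every $\epsilon>0$ the density of $(X_1,\dots,X_j)$ is at most $C_\epsilon e^{-J(z)/2+\epsilon|z|^2}$. It is at least $c_\epsilon e^{-J(z)/2-\epsilon|z|^2}$ when $z_1,\dots,z_{j-1}$ lie outside the compact set of A2.

The form $J$ is positive definite, and Gaussian conditioning gives

$$J(z)=y^\top V_j^{-1}y+J(z-z^*),\qquad z_i^*=V_i(A^{j-i})^\top V_j^{-1}y .$$

Since $A$ is invertible, every $z_i^*$ tends to infinity with $y$. Integrating the lower bound over a unit ball around $z^*$, and the upper bound over all $z_1,\dots,z_{j-1}$, proves (a).

It follows that the conditional density of the path given $X_j=y$ is at most $\exp\{-c|z-z^*|^2+o(|y|^2)\}$. Jensen's inequality applied to $\exp(c|X_1-z_1^*|^2/2)$ yields

$$E\big(|X_1-SWy|^2\,\big|\,X_j=y\big)=o(|y|^2),$$

locally uniformly in $w$. The score of $h_j$ is the conditional expectation of the score of $N(u,S)$. Hence $\nabla_u\log h_j=Wy+o(|y|)$, and integration in $u$ proves (b).

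Likewise, the score in a direction $(\dot u,\dot S)$ is $\frac12(Wy)^\top\dot S\,Wy+o(|y|^2)$. If it vanishes identically, then $\dot S=0$, and consequently $\dot u=0$. Finally, $h_j(w,\cdot)$ determines $S$ by (a), and then $u$ by (b). □

Let $p$ be the density of $P$. Multiplication by $\sqrt\mu$ identifies $P$, acting on $L_2(\mu)$, with the operator on $L_2(dx)$ whose kernel is

$$K(x,y)=p(x,y)\sqrt{\mu(x)/\mu(y)}.$$

**Lemma 3.** *Uniformly over $\Theta$,*

$$\mu(x)\le Ce^{-c|x|^2},\qquad g(x)^2/\mu(x)\le Ce^{-c|x|^2},\qquad K(x,y)\le Ce^{-c(|x|^2+|y|^2)}.\tag{5.8}$$

*The map $\theta\mapsto\mu$ is continuous for locally uniform convergence, and $\theta\mapsto K$ is continuous in Hilbert–Schmidt norm. There is $\lambda<1$ such that $\|Pf\|_\mu\le\lambda\|f\|_\mu$ whenever $\theta\in\Theta$ and $\mu f=0$.*

**Proof.** Let $V=AVA^\top+\Sigma_\infty$. Iterating

$$\kappa(\tau)\le\kappa(A^\top\tau)+C|\tau|+\tfrac12\tau^\top\Sigma_\infty\tau$$

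gives $\kappa(\tau)\le\frac12\tau^\top V\tau+C|\tau|$. For every $\tau$, we also have

$$p(x,y)\le Cg(y-m(x))\le C\exp\{\tau\cdot(m(x)-y)+\tfrac12\tau^\top\Sigma_\infty\tau\}.$$

Integrating against $\mu(x)$ with $\tau=V^{-1}y$ gives an upper bound on $\mu(y)$. For a lower bound, restrict $\mu(y)=\int h_j(\theta(x),y)\mu(x)dx$ to a fixed large ball. Then use Lemma 2(a) and the convergence $V_j\to V$. Together these give, uniformly,

$$\log\mu(y)=-\tfrac12y^\top V^{-1}y+o(|y|^2)+O(1).$$

Since $V\ge\Sigma_\infty$, the first two bounds follow.

Moreover $K\le C_\epsilon K_0e^{\epsilon(|x|^2+|y|^2)}$, where $K_0$ belongs to the linear model $(Ax,\Sigma_\infty)$. In coordinates where $V=I$, the kernel $K_0$ is proportional to the exponential of the quadratic form $-\frac12(\Xi^{-1}-\frac12I)$. Here $\Xi$ is the covariance matrix of two consecutive values of the linear model. Its eigenvalues are $1\pm r_i$, where the canonical correlations $r_i$ are uniformly less than one. This proves (5.8).

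If $\theta_\nu\to\theta$, the laws $\mu_\nu$ are tight, and any limit is invariant for $P$. Hence $\mu_\nu\to\mu$ weakly. The identity $\mu_\nu=\mu_\nu P_\nu$ makes the convergence of the densities locally uniform. Continuity of $K$ follows by dominated convergence.

Finally, $P$ is compact, so its norm on centred functions is attained. This norm is less than one, by strict convexity and $p>0$. It is continuous on the compact set $\Theta$. □

By (5.8), fact (F) applies with any $\varphi_1\in L_2(\mu)$.

**Lemma 4.** *Under A4(i), there are $c,R>0$ such that, for $\theta\in\Theta$, $k\le\bar k$ and $|u|,|u'|\ge R$,*

$$\|h_k(u,\Sigma_\infty,\cdot)-h_k(u',\Sigma_\infty,\cdot)\|_1\ge c\,(|u-u'|\wedge1).$$

**Proof.** We may assume that $k\ge2$, $\Sigma_\infty=I$ and $u\ne u'$. Put $v=(u'-u)/|u'-u|$. Start the chain at $X_1=u+tv+\varepsilon_1$, and put $\eta=v\cdot\varepsilon_1$.

The probability that the chain visits $D$ before time $k$ tends to zero, uniformly, as $|u+tv|\to\infty$. Outside this event,

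$$Y:=v\cdot(A^{1-k}X_k-u)=t+\eta+\zeta+O(1).$$

The remainder is uniformly bounded. The variable $\zeta$ is centred Gaussian and independent of $\eta$, and its variance $\varsigma^2$ is bounded above and away from zero. This proves the claim when $|u-u'|\ge t_0$, for a large constant $t_0$.

For $0\le t\le t_0$ and $r>0$,

$$\frac d{dt}\Pr(Y>r)=E\,\eta1_{Y>r}\ge E\,\eta_+1_{\eta+\zeta>r+C}-\Pr(\zeta>r-C-t_0)-o(1),$$

where $o(1)$ refers to $R\to\infty$. The first term on the right is $\exp\{-r^2/(2+2\varsigma^2)+O(r)\}$. The second is $\exp\{-r^2/(2\varsigma^2)+O(r)\}$. Choosing first $r$ and then $R$ large makes the derivative at least $c>0$. Integration in $t$ finishes the proof. □

### 5.2. Proof of Theorem 1

#### 5.2.1. Parts (a) and (b)

Suppose that $\tilde P^l=P^k$, so that $h_k(\theta(x),\cdot)=\tilde h_l(\tilde\theta(x),\cdot)$ for all $x$. Put $B=\tilde A^{1-l}A^{k-1}$.

By Lemma 2(a), the matrices $V_k$ and $\tilde V_l$ started from $\Sigma(x)$ and $\tilde\Sigma(x)$ are equal. Hence $\tilde\Sigma=B\Sigma B^\top+\Gamma$ with $\Gamma$ constant.

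Outside a ball, both volatilities are constant. There Lemma 2(b) gives

$$A^{k-1}\{m(x)-m(x')\}=\tilde A^{l-1}\{\tilde m(x)-\tilde m(x')\}.$$

Thus $\tilde m=Bm+\beta$ outside the ball. In particular, $\tilde A=BA$ and $\tilde A^l=A^k$.

Since $m$ is onto, the identity

$$h_k(u,\Sigma_\infty,y)=\tilde h_l(Bu+\beta,\tilde\Sigma_\infty,y)$$

holds for all large $u$, and by analyticity for all $u$. Fix any $x$. The identity says that the bounded continuous functions

$$u\mapsto h_k(u,\Sigma(x),y),\qquad u\mapsto\tilde h_l(Bu+\beta,\tilde\Sigma(x),y)$$

have the same convolution with $N(0,\Sigma_\infty-\Sigma(x))$. They are therefore equal. Taking $u=m(x)$ and using Lemma 2(c), we obtain $\tilde m(x)=Bm(x)+\beta$. This proves (4.5).

The two models have the same stationary law, since $Q$ has only one. Computing its Laplace transform from $\mu=\mu P$ and from $\mu=\mu\tilde P$ gives

$$\kappa(\tau)=\kappa(B^\top\tau)+\tau\cdot\beta+\tfrac12\tau^\top\Gamma\tau.\tag{5.9}$$

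Hence $B\in\mathcal G(\theta)$, and $B$ determines $\beta$ and $\Gamma$. It determines $l$ by taking determinants in $(BA)^l=A^k$. If $B=I$, then $(\tilde\theta,l)=(\theta,k)$. Parts (a) and (b) follow.

#### 5.2.2. Part (c)

Consider an alias. By (4.5), $\tilde\theta$ is not linear either. Exchanging the two models if necessary, we may assume that $|B|\le1$. By (5.9), $\Gamma=(1-B^2)\operatorname{Var}X_0\ge0$. Hence $\tilde P=PT$, where the kernel $T(y,\cdot)=N(By+\beta,\Gamma)$ preserves $\mu$.

Both $P$ and $\tilde P$ commute with $Q$, so $PTQ=PQT$. By (F), $P$ is injective on bounded functions, modulo null sets. Therefore $TQ=QT$.

Suppose that $|B|<1$. Then (5.9) shows that $\mu$ is Gaussian. The operator $T$ has the simple eigenvalues $B^j$ on $L_2(\mu)$, with the Hermite polynomials $H_j$ of $\mu$ as eigenfunctions. So $QH_j=\lambda_jH_j$, and letting $x\to\infty$ gives $\lambda_j=A^{kj}$. Thus $Q$ is the one-step kernel of a linear model with slope $A^k$. Applying (4.5) to that model shows that $\theta$ is linear, a contradiction.

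Hence $B=-1$ and $\Gamma=0$, and $T$ is the reflection about $c=EX_0$. From $(-A)^l=A^k$ we see that $l=k$ and that $k$ is even. The kernel $TPT$ satisfies A1 and A2 with slope $A$, and $(TPT)^k=Q$. Its coefficient $B$ equals one, so $TPT=P$. This is the stated symmetry.

Conversely, if $TPT=P$ and $k$ is even, then $(PT)^k=P^k$. □

### 5.3. Proof of Theorem 2

Let $h=n^{-1/(2s+d)}$. Place of order $h^{-d}$ smooth nonnegative bumps $\psi_i$ in $D$, with disjoint supports, width $h$ and height $c_0h^s$. For $\omega_i\in\{0,1\}$, add $\sum_i\omega_i\psi_i$ to the first coordinate of $m_0$. For the volatility, subtract $(\sum_i\omega_i\psi_i)I$ from $\Sigma_0$ instead. All these models lie in $U$ when $c_0$ is small and $n$ is large.

Take two vectors $\omega$ that differ in one place. By Lemma 3, the initial laws are at total variation distance $o(1)$. The mean conditional Kullback divergence of the two paths given $X_0$ is at most $Cknc_0^2h^{2s+d}=Ckc_0^2$. For small $c_0$, the path laws are thus at total variation distance at most $1/2$.

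The stationary densities are bounded below on $D$. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives a risk of order at least $h^{-d}h^{2s+d}=n^{-2s/(2s+d)}$. □

### 5.4. The linearized problem

Let $\theta\in\Theta$ and $\delta=(\dot m,\dot\Sigma)\in L_2(\mu)$. For bounded $f$, let $\dot Pf(x)$ be the derivative of $w\mapsto\int f\,dN(w)$ at $\theta(x)$ in the direction $\delta(x)$. Thus $|\dot Pf|\le C\|f\|_\infty|\delta|$.

Call $\delta$ *admissible* if the following holds outside $D$. Under A4(i), $\dot\Sigma=0$. Under A4(ii), $\dot m$ is affine and $\dot\Sigma$ is constant.

**Lemma 5.** *Let $\mathcal G(\theta)$ be finite and let $\delta$ be admissible. Suppose that, for every bounded $f$,*

$$\sum_{j=0}^{k-1}P^j\dot PP^{k-1-j}f=0\quad\text{a.e.}\tag{5.10}$$

*Then $\delta=0$.*

**Proof.** Write (5.10) as

$$\dot PP^{k-1}f+P\varphi_f=0,\qquad\varphi_f=\sum_{j=1}^{k-1}P^{j-1}\dot PP^{k-1-j}f\in L_2(\mu).\tag{5.11}$$

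It has two consequences:

$$\dot PQ=Q\dot P,\qquad\mu\dot P=0.\tag{5.12}$$

For the first, apply $P$ to (5.10) and subtract (5.10) written for $Pf$. For the second, write (5.10) for $f-Pf$ and integrate against $\mu$. This shows that the finite signed measure $\mu\dot P$ is $Q$-invariant. It has mass zero, so it vanishes by ergodicity.

Put $R_0=1+\max_D|m|$ and $\Omega=\{|u|>2R_0\}$. We claim that, for some matrix $\dot B$ and vector $\dot\beta$,

$$\dot m=\dot Bm+\dot\beta\quad\text{a.e. on }m^{-1}(\Omega).\tag{5.13}$$

Under A4(ii) this is immediate. Steps 1–3 prove it under A4(i). In these steps we write $h(u,z)=h_k(u,\Sigma_\infty,z)$, and $V_k$ is started from $\Sigma_\infty$.

*Step 1: a vector field.* For almost every $x\notin D$, equation (5.11) reads

$$\dot m(x)\cdot(\nabla GP^{k-1}f)(m(x))=-G\varphi_f(m(x)).$$

By Lemma 2(c), near any point $u$ there are $d$ bounded functions $f$ for which the gradients $\nabla GP^{k-1}f$ are linearly independent. Solve these linear systems and use a partition of unity. We obtain a smooth vector field $a$ on $\mathbb R^d$ such that $\dot m=a\circ m$ almost everywhere outside $D$.

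*Step 2: a transport equation.* By the first identity in (5.12), continuity, and the surjectivity of $m$, every $u\in\Omega$ satisfies

$$\int a(u)\cdot\nabla_uh(u,z)\,Pf(z)\,dz=\int h(u,z)\,\dot Pf(z)\,dz .\tag{5.14}$$

Let $\pi_u$ be the image under $m$ of the measure $h(u,z)1_{z\notin D}\,dz$. The integral $\int|a|\,d\pi_u\le GP^{k-1}|\dot m|(u)$ is locally bounded in $u$. Define the distribution

$$\mathcal E_u=a(u)\cdot\nabla_u\pi_u+\operatorname{div}(a\pi_u).$$

We show that $\mathcal E_u=0$ on $\Omega$ for every $u\in\Omega$.

Take $f(y)=e^{\tau\cdot y}$, $\tau\in i\mathbb R^d$, in (5.14). Divide by $e^{\tau^\top\Sigma_\infty\tau/2}$ and separate the integrals over $D$. This gives $\langle\mathcal E_u,f\rangle=F(\tau)$, where

$$F(\tau)=\int_D\Big\{h\,\big(\tau\cdot\dot m+\tfrac12\tau^\top\dot\Sigma\tau\big)-a(u)\cdot\nabla_uh\Big\}\,e^{\tau\cdot m-\tau^\top(\Sigma_\infty-\Sigma)\tau/2}\,dz .$$

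The function $F$ is entire, of order at most two. For a real unit vector $v$ and $\zeta\in\mathbb C$, consider the bound

$$|F(\zeta v)|\le C(1+|\zeta|)^2e^{R_0|\operatorname{Re}\zeta|}.\tag{5.15}$$

It holds when $\operatorname{Re}\zeta^2\ge0$, because $\Sigma\le\Sigma_\infty$. It holds for imaginary $\zeta$, because $\mathcal E_u$ is a sum of finite measures and their first derivatives. The remaining sectors have opening $\pi/4$. The Phragmén–Lindelöf theorem, applied there to $F(\zeta v)e^{\mp R_0\zeta}/(1\pm\zeta)^2$, extends (5.15) to all $\zeta$, uniformly in $v$.

A real homogeneous polynomial of degree $j$ that is bounded by one on the real unit sphere is bounded by $2^j$ on the complex unit sphere. With Cauchy's estimates, (5.15) therefore shows that $F$ has exponential type at most $2R_0$ on $\mathbb C^d$. By the Paley–Wiener–Schwartz theorem, $\mathcal E_u$ is supported in $\{|y|\le2R_0\}$, as required.

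*Step 3: the flow is a Euclidean motion.* Let $u_t\ne u'_t$, $0\le t\le t_0$, be integral curves of $a$ that stay in $\Omega$. For $r>0$, put

$$\sigma_t=\pi_{u_t}-e^r\pi_{u'_t}.$$

By Step 2, $\partial_t\sigma_t+\operatorname{div}(a\sigma_t)=0$ on $\Omega$. Since $a$ is smooth, this means that $\sigma_t$ is transported, locally in space and time, by the flow of $a$. Diffeomorphisms commute with taking positive parts. Hence $\sigma_t^+$ solves the same equation on $\Omega$. (This is the elementary case of the renormalization property of DiPerna and Lions, 1989.)

The ratio $h(u_t,z)/h(u'_t,z)$ is bounded on the compact set $\{z:|m(z)|\le2R_0+1\}$. For large $r$, the measure $\sigma_t^+$ therefore vanishes on $\{|y|\le2R_0+1\}$, and it solves the equation on all of $\mathbb R^d$. Since $\int|a|\,d\sigma_t^+$ is bounded, testing against cutoff functions gives

$$\sigma_t^+(\mathbb R^d)=\sigma_0^+(\mathbb R^d)\qquad\text{for all large }r.\tag{5.16}$$

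We evaluate this mass as $r\to\infty$. Put $\Lambda=\log(d\pi_{u_t}/d\pi_{u'_t})$. The mass lies between $\frac12\pi_{u_t}(\Lambda>r+1)$ and $\pi_{u_t}(\Lambda>r)$.

The ratio $e^{\Lambda(y)}$ is an average of $h(u_t,z)/h(u'_t,z)$ over points with $m(z)=y$. These points satisfy $z=A^{-1}y+O(1)$. By Lemma 2(b),

$$\Lambda(m(z))=v_t\cdot z+o(|z|),\qquad v_t=V_k^{-1}A^{k-1}(u_t-u'_t).$$

Lemma 2(a) and Laplace's method now give

$$\lim_{r\to\infty}r^{-2}\log\sigma_t^+(\mathbb R^d)=-\frac12\inf_{v_t\cdot z\ge1}z^\top V_k^{-1}z=-\frac1{2|u_t-u'_t|_*^2},$$

where $|u|_*^2=(A^{k-1}u)^\top V_k^{-1}A^{k-1}u$ defines a Euclidean norm.

By (5.16), $|u_t-u'_t|_*$ is constant. Differentiating at $t=0$ yields

$$\langle a(u)-a(u'),u-u'\rangle_*=0\qquad\text{for all }u,u'\in\Omega .$$

Write this for $d+1$ affinely independent points $u'$ and take differences. It follows that $a$ is affine on $\Omega$, which proves (5.13).

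*Step 4: conclusion, under either case of A4.* Put

$$\delta^0=(\dot Bm+\dot\beta,\ \dot B\Sigma+\Sigma\dot B^\top+\dot\Gamma),$$

with the constant $\dot\Gamma$ chosen so that $\delta^0=\delta$ on $m^{-1}(\Omega)$. By Gaussian integration by parts, the operator $\dot P^0$ associated with $\delta^0$ equals $P\mathcal D$, where

$$\mathcal Df(y)=(\dot By+\dot\beta)\cdot\nabla f(y)+\tfrac12\operatorname{tr}\big(\dot\Gamma\,\nabla^2f(y)\big)$$

in the sense of distributions. Hence (5.11) becomes

$$(\dot P-\dot P^0)P^{k-1}f+P\varphi=0,\qquad\varphi=\mathcal DP^{k-1}f+\varphi_f .$$

The first term vanishes on $m^{-1}(\Omega)$. So $G\varphi=0$ on $\Omega$, and $\varphi=0$ by (F). The first term therefore vanishes almost everywhere on $\mathbb R^d$. Applying Lemma 2(c), with a countable determining family of functions $f$, we get $\delta=\delta^0$.

Now $0=\mu\dot P=\mu P\mathcal D=\mu\mathcal D$. Testing against exponentials gives

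$$(\dot B^\top\tau)\cdot\nabla\kappa(\tau)+\tau\cdot\dot\beta+\tfrac12\tau^\top\dot\Gamma\tau=0 .$$

The terms of degree at least three show that $e^{t\dot B}\in\mathcal G(\theta)$ for all $t$. This group is finite, so $\dot B=0$. Then $\dot\beta=0$ and $\dot\Gamma=0$. □

### 5.5. Proof of Theorem 3

Suppose that (4.6) fails. Then there are $(\theta_\nu,k)\in\mathcal K$ and $(\tilde\theta_\nu,l)$ with $\mathcal L_\nu>0$ and $\mathcal H_\nu/\mathcal L_\nu\to0$. After extraction, $k$ and $l$ are fixed, $\theta_\nu\to\theta$ and $\tilde\theta_\nu\to\tilde\theta$.

Since $\mathcal H_\nu\to0$, Fatou's lemma and continuity give $\tilde P^l=P^k$. The pair $(\theta,k)$ is regular, so $l=k$ and $\tilde\theta=\theta$. Put

$$e_\nu=|\tilde\theta_\nu-\theta_\nu|\wedge1,\qquad\epsilon_\nu=\|e_\nu\|_{\mu_\nu}.$$

Then $\|\rho_\nu\|_{\mu_\nu}=o(\epsilon_\nu)$. We use the identity

$$\tilde P_\nu^k-P_\nu^k=(\tilde P_\nu-P_\nu)\tilde P_\nu^{k-1}+\sum_{j=1}^{k-1}P_\nu^j(\tilde P_\nu-P_\nu)\tilde P_\nu^{k-1-j}.\tag{5.17}$$

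*Step 1: the difference does not escape to infinity.* We show that there are $c,R>0$ such that, for large $\nu$,

$$\|e_\nu1_{|x|\le R}\|_{\mu_\nu}\ge c\,\epsilon_\nu.\tag{5.18}$$

Under A4(ii), this follows from the equivalence of norms on affine functions. Under A4(i), take total variation norms in (5.17) and apply Lemma 4 to its first term. For large $|x|$,

$$e_\nu(x)\le C\rho_\nu(x)+C\sum_{j=1}^{k-1}P_\nu^je_\nu(x).$$

By (5.8), the norm of $1_{|x|>R}P_\nu$ on $L_2(\mu_\nu)$ tends to zero as $R\to\infty$, uniformly in $\nu$. For large $R$ we obtain $\|e_\nu1_{|x|>R}\|_{\mu_\nu}\le o(\epsilon_\nu)+\epsilon_\nu/2$. This proves (5.18).

*Step 2: passage to the limit.* Define

$$\delta_\nu=\frac{\tilde\theta_\nu-\theta_\nu}{\epsilon_\nu\,(1\vee|\tilde\theta_\nu-\theta_\nu|)},$$

so that $\|\delta_\nu\|_{\mu_\nu}=1$. On each compact set, the truncation is eventually inactive. Along a subsequence, $\delta_\nu$ converges weakly in $L_{2,\mathrm{loc}}$ to an admissible $\delta\in L_2(\mu)$.

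Fix a bounded $f$ and $i\ge0$, and put $F_i(w)=\int P^if\,dN(w)$. We have $\tilde P_\nu^if\to P^if$ pointwise and boundedly. Hence $\int\tilde P_\nu^if\,dN(w)\to F_i(w)$ in $C^1$ on compact sets. Therefore

$$\epsilon_\nu^{-1}(\tilde P_\nu-P_\nu)\tilde P_\nu^if(x)=\{\nabla F_i(\theta(x))+o(1)\}\cdot\delta_\nu(x),\tag{5.19}$$

locally uniformly in $x$. The left side is also bounded everywhere by $C|\delta_\nu|$. After multiplication by $\sqrt{\mu_\nu}$, it thus converges weakly in $L_2(dx)$ to $\sqrt\mu\,\dot PP^if$.

Apply (5.17) to $f$ and divide by $\epsilon_\nu$. The left side tends to zero in $L_{2,\mathrm{loc}}$. By the Hilbert–Schmidt convergence in Lemma 3, each term with $j\ge1$ converges *strongly* in $L_{2,\mathrm{loc}}$ to $P^j\dot PP^{k-1-j}f$. It follows that $\delta$ solves (5.10), and Lemma 5 gives $\delta=0$.

The terms with $j\ge1$ thus tend to zero strongly, and so does the first term. By (5.19),

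$$\nabla F_{k-1}(\theta(\cdot))\cdot\delta_\nu\to0\quad\text{in }L_2(|x|\le R)$$

for every bounded $f$. By Lemma 2(c) and compactness, finitely many $f$ can be chosen so that these gradients form a matrix with a bounded left inverse on $\{|x|\le R\}$. Hence $\delta_\nu\to0$ in $L_2(|x|\le R)$. This contradicts (5.18). □

### 5.6. Proof of Theorem 4

We adapt the argument of Barron and Cover (1991) and Zhang (2006) to Markov data. Fix a candidate $(\tilde\theta,l)$, and put $\alpha=1-\rho^2$ and $\mathcal H=\mathcal H(\tilde\theta,l)$. If $\|f\|_\mu\le1$, Lemma 3 gives

$$\|Q(\alpha f)\|_\mu^2\le\lambda^2\|\alpha f\|_\mu^2+(1-\lambda^2)\{\mu(\alpha f)\}^2\le1-(1-\lambda^2)\mathcal H .$$

By iteration and stationarity,

$$E\prod_{t=0}^{n-1}\alpha(Z_t)\le e^{-(1-\lambda^2)n\mathcal H/2}.$$

The variable $e^{\{\ell_n(\tilde\theta,l)-\ell_n(\theta,k)\}/2}\big/\prod_{t<n}\alpha(Z_t)$ has mean one. By the Cauchy–Schwarz inequality, with $c_1=(1-\lambda^2)/4$,

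$$E\exp\big[\tfrac14\{\ell_n(\tilde\theta,l)-\ell_n(\theta,k)\}+c_1n\mathcal H\big]\le1 .$$

Divide by $\#\mathcal N_s$ and sum over all candidates. The sum is at most $\bar k\,\#\mathcal S_n$. Keep only the term selected by the estimator, apply Jensen's inequality, and use Definition 2. For every $s'\in\mathcal S_n$ and $\tilde\theta\in\mathcal N_{s'}$, this yields

$$c_1n\,E\mathcal H(\hat\theta_n,\hat k_n)\le\tfrac14E\{\ell_n(\theta,k)-\ell_n(\tilde\theta,k)\}+\log\#\mathcal N_{s'}+\log(\bar k\,\#\mathcal S_n).\tag{5.20}$$

Let $s'$ be the largest point of $\mathcal S_n$ not exceeding $s$. Then $\theta\in\Theta(s')$, and

$$\epsilon:=n^{-s'/(2s'+d)}\le Cn^{-s/(2s+d)}.$$

Revealing the hidden steps can only increase the Kullback divergence. So the expectation on the right of (5.20) is at most $Ckn\|\tilde\theta-\theta\|_\mu^2$. By (5.8), this is at most $Cn\epsilon^2$ for a suitable $\tilde\theta\in\mathcal N_{s'}$.

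It remains to bound the size of the net. On a unit cube, a Hölder ball of order $s'$ has sup-norm entropy at most $C\eta^{-d/s'}$ at radius $\eta$ (Kolmogorov and Tikhomirov, 1961), uniformly for $s'\in[s_0,s_1]$. Approximate $b$ and $\Sigma$ to accuracy $c\epsilon e^{|i|/4}$ on the unit cube at $i\in\mathbb Z^d$, and approximate $A$ to accuracy $c\epsilon$. For small $c$, the error in $L_2(e^{-|x|}dx)$ is at most $\epsilon/2$. Hence

$$\log\#\mathcal N_{s'}\le C\sum_i(\epsilon e^{|i|/4})^{-d/s'}+C\log(C/\epsilon)\le C\epsilon^{-d/s'}=Cn\epsilon^2 .$$

Inequality (5.20) now gives $E\mathcal H(\hat\theta_n,\hat k_n)\le C\epsilon^2$. Theorem 3 turns this into (4.7). □
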